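# Learning the Computation of a Quantum Device from Untimed Interruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yan, Jiang and Yu showed that a layered quantum circuit can be reconstructed efficiently if the device can be stopped at any chosen layer. We ask what can be learned when the stopping layer is neither chosen nor observed. Consider an $n$-qubit, $d$-layer circuit over a fixed finite gate set on a coupling graph of bounded degree. We assume that uninterrupted runs are exact, and that an interrupted run applies each prefix with probability at least $\tau$ and is otherwise arbitrary. Given copies of any input state, including a maximally entangled one, a verifier with quantum memory can learn a circuit that reproduces the device on that input with fidelity $1-\epsilon$. It uses $\mathrm{poly}(d,1/\tau,1/\epsilon)\log n$ runs and polynomial time, or quasi-polynomial time for unrestricted coupling. The learned circuit uses ancillas and need not resemble the original. In contrast, learning the device on all inputs at once is impossible in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BQP}$, even with noiseless, uniformly random interruptions.

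## I. Introduction

A thorough way to verify a quantum device is to learn what it computes. For a black box this is feasible at constant depth [2], but it is intractable for general circuits under standard cryptographic assumptions, even on average inputs [3].

Li, Yan, Jiang and Yu [1] avoid this barrier by interrupting the device. To learn layer $k$, they undo the $k-1$ layers already learned, stop the device after exactly $k$ layers, and apply overlapping tomography [4]. Every sample in their method carries the correct label $k$. Yet layers have unequal durations, stop signals have latency, and a run may end in the middle of a gate. This raises a question about the model itself:

*Does the verifier need to know when the device stopped?*

We study the extreme case, which we call *blind interruption*. The device stops at a random, unreported layer, drawn from an unknown distribution. The verifier therefore sees one fixed channel, a mixture of all prefixes. This mixture need not determine the prefixes or their order, and exponentially many circuits may be consistent with it.

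*Can we learn the computation without identifying the sequence of layers that performed it?*

We show that we can. Our algorithm builds a short dictionary that contains the true layers, together with many false ones. It then replaces the search for a sequence of dictionary entries by a convex program. Every solution of this program compiles into a quantum circuit that applies the entries in superposition.

### Key Contribution

- We learn the action of a blindly interruptible circuit on any given input state (Theorem 1). For a fixed finite gate set, bounded-degree coupling and inverse-polynomial $\tau$, the time is polynomial, including all classical processing. The number of runs keeps the logarithmic dependence on $n$ of [1]. The verifier needs quantum memory and exact uninterrupted runs.
- We list-decode a single layer that forms only a fraction $p$ of a mixture (Lemma 1). At bounded degree the list has size $\mathrm{poly}(1/p)$, independent of $n$.
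- We show what timing does provide. Timed interruptions give exact reconstruction [1], whereas blind ones do not allow efficient learning in diamond norm unless $\mathsf{NP}\subseteq\mathsf{BQP}$ (Theorem 2).

## II. Circuit Reconstruction

### A. Blindly interruptible circuits

*Layered circuits.* Fix a finite set $G$ of one- and two-qubit gates, and a known coupling graph on $n$ qubits of degree at most $\Delta$, where $\Delta\ge2$. Implicit constants depend only on $G$. A *placement* is a gate together with the qubit or edge on which it acts. A *layer* is a tensor product of placements whose supports partition the qubits. We split two-qubit gates that are tensor products, and identify placements that agree up to phase.

The device has unknown layers $U_1,\dots,U_d$. Its prefixes are $C_k=U_k\cdots U_1$, with $C_0=I$ and $C=C_d$.

*Blind interruptions.* A *complete run* applies $C$. A *blind run* applies a fixed unknown channel $\Lambda$ such that

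$$\Lambda-\tau\,C_k(\cdot)C_k^\dagger\ \text{ is completely positive for } k=0,\dots,d. \tag{1}$$

The verifier knows $d$ and $\tau$. A uniformly random stop gives $\tau=1/(d+1)$. Condition (1) also permits unequal stopping probabilities, unfinished gates and stochastic faults, as long as every clean prefix retains probability $\tau$. We put $B=2/\tau$.

*Notation.* Operators act as the identity on an $n$-qubit reference system. Let $\Psi$ be the maximally entangled state, and let $\Omega_A=A\Psi$ be the Choi vector of $A$. Its norm is the normalized Frobenius norm of $A$, so it is invariant under adjoints and under multiplication of $A$ by unitaries.

### B. Reconstruct a single layer

Suppose we could undo $C_{k-1}$ before a blind run. On input $\Psi$, the output would contain $\Omega_{U_k}$ with weight $\tau$. The remaining weight may imitate other layers, so we can only hope for a list containing $U_k$. We collect these lists in a *dictionary* $\mathcal D$, which also contains $I$.

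The difficulty is to undo $C_{k-1}$ without knowing it. For example, let a circuit on $m$ qubits follow each useful layer by a walk through all $4^m$ Pauli operators. The prefixes of each walk average to the completely depolarizing channel. That channel contains *every* $m$-qubit unitary with weight $4^{-m}$. So already for $m=O(\log d)$, testing candidate prefixes against $\Lambda$ may eliminate none of them.

### C. Reconstruct multiple layers

A *trajectory* is a sequence of unit vectors $v_0,\dots,v_d$ with $v_k=U_kv_{k-1}$. By (1), a blind run on $v_0$ yields a state $\rho\succeq\tau v_kv_k^\dagger$ for all $k$. The trajectory thus lies close to the span of the leading eigenvectors of $\rho$. We will put coordinates on this span.

**Charts.** For $0<\eta<1$, an *$\eta$-chart* consists of known $r\times r$ matrices $M_U$ ($U\in\mathcal D$), a known Hermitian matrix $S$, and a known vector $x_0\in\mathbb C^r$. There must exist a linear map $F$ with $\|F\|\le1$ and vectors $x_1,\dots,x_d$, all unknown to the verifier, such that

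$$\|x_k\|^2\le B,\qquad \|Fx_k-v_k\|\le\eta\qquad(0\le k\le d), \tag{2}$$

$$\|M_U-F^\dagger UF\|\le\eta^2/B,\qquad \|S-F^\dagger v_dv_d^\dagger F\|\le\eta^2/B, \tag{3}$$

$$M_I\succeq F^\dagger F,\qquad \operatorname{Tr}M_I\le2. \tag{4}$$

**Flows.** Given a chart, consider positive semidefinite $2r\times 2r$ matrices $Z_U$, one for each $U\in\mathcal D$. Write

$$Z_U=\begin{pmatrix}X_U&*\\ *&Y_U\end{pmatrix},\qquad \Gamma_U=\begin{pmatrix}M_I&-M_U^\dagger\\-M_U&M_I\end{pmatrix},\qquad P=x_0x_0^\dagger+\sum_U(Y_U-X_U).$$

We call $(Z_U)$ a *flow* with *output* $P$ if

$$P\succeq0,\quad \operatorname{Tr}P\le2B,\quad \sum_U\operatorname{Tr}Z_U\le2dB,\quad \sum_U\operatorname{Tr}(\Gamma_UZ_U)\le8d\eta^2. \tag{5}$$

Here $X_U$ describes what enters the layer $U$, and $Y_U$ what leaves it. To interpret the last constraint, let $\Gamma_U^0$ be the version of $\Gamma_U$ built from the exact matrices $F^\dagger F$ and $F^\dagger UF$. Then

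$$\binom xy^{\!\dagger}\Gamma^0_U\binom xy=\|UFx-Fy\|^2,\qquad \Big|\sum_U\operatorname{Tr}\big((\Gamma_U-\Gamma_U^0)Z_U\big)\Big|\le4d\eta^2, \tag{6}$$

where the inequality uses (3) and the third constraint of (5).

*The true path is a flow.* Suppose $U_1,\dots,U_k\in\mathcal D$, and take

$$Z_U=\sum_{j\le k:\,U_j=U}\binom{x_{j-1}}{x_j}\binom{x_{j-1}}{x_j}^{\!\dagger}. \tag{7}$$

The output telescopes to $x_kx_k^\dagger$. Since $\|U_jFx_{j-1}-Fx_j\|\le2\eta$, (2) and (6) give (5).

Flows form a bounded convex set. The point $Z_U=t\,\mathrm{diag}(I,2I)$ satisfies (5) strictly for a small inverse-polynomial $t$. The ellipsoid method [5] therefore maximizes the concave objectives used below in polynomial time. We ignore rounding errors, which can be made exponentially small.

## III. Learning Algorithm

**Theorem 1 (Learning from blind interruptions).** *Let $\epsilon,\delta\in(0,1/2)$, let the device satisfy (1), and let $\varphi$ be any pure state of the device and reference qubits. There is a bound*

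$$K=(2d/\tau)^{O(\log\Delta)}(\epsilon\delta)^{-O(1)}$$

*such that* LearnBlind *uses at most $K$ copies of $\varphi$, at most*

$$K+O\big(d^3\tau^{-6}\log(nd/\delta)\big)$$

*blind and complete runs, and $\mathrm{poly}(n,K)$ quantum and classical time. It outputs the description of a circuit $W$ with $nK$ one- and two-qubit gates, acting on the device qubits and $O(\log K)$ ancillas. With probability at least $1-\delta$, applying $W$ to $\varphi$ and discarding the ancillas gives a state $\sigma$ with*

$$\langle\varphi|C^\dagger\sigma C|\varphi\rangle\ge1-\epsilon.$$

Taking $\varphi=\Psi$ learns $C$ in process fidelity. Taking $\varphi$ to purify an input ensemble learns $C$ on average over that ensemble. The circuit $W$ makes no use of the device.

The theorem rests on four lemmas, proved in the Appendix.

**Lemma 1 (ListSingle returns a short list).** *There is a constant $\mu\in(0,1]$ with the following property. Let $0<p\le1$, and suppose that $\omega\succeq p\,ww^\dagger$, where $\|w-\Omega_U\|\le\sqrt\mu/2$ for a layer $U$. From $O(p^{-1}\log(n/\delta))$ copies of the state $\omega$, one can compute a list of at most $(8/p)^{O(\log\Delta)}$ layers that contains $U$ with probability at least $1-\delta$. The time is polynomial in $n$, the number of copies and the list bound.*

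**Lemma 2 (Charts can be measured).** *Suppose $\rho\succeq\tau v_kv_k^\dagger$ for all $k$. With probability at least $1-\delta$, one can obtain an $\eta$-chart with $r=O(B/\eta^2)$ from $\mathrm{poly}(|\mathcal D|,B,1/\eta,1/\delta)$ copies of $\rho$, $v_0$ and $v_d$. The time is polynomial in this number and in $n$.*

For a flow output we always write $P=\sum_{m=1}^r z_mz_m^\dagger$.

**Lemma 3 (One flow covers all paths).** *Given a chart and $0<\lambda\le1$, one can find in polynomial time a flow with the following property. Whenever $xx^\dagger$ is the output of some flow, there is $\beta\in\mathbb C^r$ with*

$$\|\beta\|\le14\sqrt B/\lambda,\qquad \Big\|Fx-\sum_m\beta_mFz_m\Big\|\le\lambda.$$

**Lemma 4 (Flows compile to circuits).** *From any flow one can compute in polynomial time a circuit $W$ on the device qubits and an ancilla such that*

$$\Big\|W(v_0\otimes|1\rangle)-\sum_{m=1}^rFz_m\otimes|m\rangle\Big\|\le\xi:=9B^{1/4}\sqrt{d\eta}.$$

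*The ancilla has dimension $\mathrm{poly}(r,|\mathcal D|,B/\eta)$, and the number of gates is $n$ times such a polynomial.*

The algorithm uses the parameters

$$\lambda=\frac{\sqrt\mu}6,\qquad \eta_1=\frac{\lambda^4}{126^2\,dB^{3/2}},\qquad \eta_2=\frac{\epsilon^2}{900\,d\sqrt B}.$$

Each randomized call is allowed failure probability $\delta/(2d+1)$.

> **Algorithm 1: LearnBlind**
>
> 1. Set $\mathcal D\leftarrow\{I\}$.
> 2. For $k=1,\dots,d$:
>    - (a) Obtain a fresh $\eta_1$-chart of the trajectory $\Omega_{C_0},\dots,\Omega_{C_d}$.
>    - (b) Find the flow of Lemma 3 and compile it into a circuit $W$.
>    - (c) Prepare copies of a state $\omega$ as follows. Choose $m\in\{1,\dots,r\}$ uniformly, apply $W^\dagger$ to $\Psi\otimes|m\rangle$, discard the ancilla, and perform a blind run.
>    - (d) Run ListSingle on $\omega$ with $p=\tau\lambda^2/(196Br)$, and add its list to $\mathcal D$.
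> 3. Obtain an $\eta_2$-chart of the trajectory $C_0\varphi,\dots,C_d\varphi$.
> 4. Find a flow that maximizes $\operatorname{Tr}(SP)$ to within $\eta_2$, and return its compiled circuit.

**Proof of Theorem 1.** Blind and complete runs supply the states required by Lemma 2. Assume that every randomized call succeeds.

*The dictionary.* We show by induction that $U_1,\dots,U_k\in\mathcal D$ after round $k$. In round $k$, the induction hypothesis and (7) show that $x_{k-1}x_{k-1}^\dagger$ is the output of a flow. Let $\beta$ be the vector that Lemma 3 assigns to $x_{k-1}$. Define the operators

$$A_m=\langle m|W|1\rangle,\qquad A=\sum_m\beta_mA_m$$

on the device qubits. Lemma 4 gives $\sum_m\|\Omega_{A_m}-Fz_m\|^2\le\xi^2$. By Cauchy–Schwarz, Lemma 3 and (2),

$$\|\Omega_A-\Omega_{C_{k-1}}\|\le\|\beta\|\xi+\lambda+\eta_1\le3\lambda. \tag{8}$$

In step (c), the ancilla value $|1\rangle$ contributes the Kraus operator $\langle1|W^\dagger|m\rangle=A_m^\dagger$. Put $w_m=\Omega_{C_kA_m^\dagger}$ and $w=\sum_m\bar\beta_mw_m=\Omega_{C_kA^\dagger}$. By (1) and Cauchy–Schwarz,

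$$\omega\succeq\frac\tau r\sum_mw_mw_m^\dagger\succeq\frac{\tau}{r\|\beta\|^2}\,ww^\dagger\succeq p\,ww^\dagger.$$

Since $U_k=C_kC_{k-1}^\dagger$, (8) gives $\|w-\Omega_{U_k}\|\le3\lambda=\sqrt\mu/2$. Lemma 1 therefore adds $U_k$ to $\mathcal D$. Only the dictionary passes between rounds, so errors do not accumulate.

*The final circuit.* Write $\eta=\eta_2$. All true layers are now in $\mathcal D$, so $x_dx_d^\dagger$ is a flow output. By (2) and (3),

$$x_d^\dagger Sx_d\ge(1-\eta)^2-\eta^2=1-2\eta.$$

The flow chosen in step 4 thus satisfies

$$\sum_m|\langle v_d,Fz_m\rangle|^2\ge\operatorname{Tr}(SP)-2\eta^2\ge1-5\eta.$$

By Lemma 4, the projection of $W(\varphi\otimes|1\rangle)$ by $v_dv_d^\dagger\otimes I$ has norm at least $1-5\eta-\xi\ge1-\epsilon/2$. Its square is the claimed fidelity.

*The cost.* In each round $r=O(d^2B^4)$, so $1/p=O(d^2\tau^{-6})$ and $|\mathcal D|\le(2d/\tau)^{O(\log\Delta)}$. The calls to ListSingle use $O(d^3\tau^{-6}\log(nd/\delta))$ runs in total. All other runs come from Lemma 2, and their number is bounded independently of $n$. The time and size bounds follow from the lemmas. ∎

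When the device applies one gate at a time, the verifier needs no control of the input either.

**Corollary 1.** *Let $v_0=|0^n\rangle$, and let each $v_k$ arise from $v_{k-1}$ by one unknown gate of $G$ on any qubits. Given copies of $v_d$ and of a state $\rho$ with $\rho\succeq\tau v_kv_k^\dagger$ for all $k$, one can learn a circuit that prepares $v_d$ with fidelity $1-\epsilon$. The success probability is $1-\delta$ and the time is $\mathrm{poly}(n,d,1/\tau,1/\epsilon,1/\delta)$.*

*Proof.* Let $\mathcal D$ consist of $I$ and all $O(n^2)$ placements, and run steps 3 and 4. ∎

## IV. Hard Testing Circuits

Theorem 1 fixes the input state before learning. The following pair of circuits shows that this restriction cannot be removed.

**Theorem 2 (Worst-case learning is NP-hard).** *Let $G=\{I,H,T,T^\dagger,\mathrm{CNOT}\}$ on a line, and let blind runs stop uniformly in $\{0,\dots,d\}$ without noise. Suppose that a $\mathrm{poly}(n,d)$-time verifier, using blind and complete runs, outputs with probability at least $2/3$ a channel $\mathcal E$ with $\|\mathcal E-C(\cdot)C^\dagger\|_\diamond<1$. Then $\mathsf{NP}\subseteq\mathsf{BQP}$.*

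*Proof.* Let $\chi$ be a 3-CNF formula. By Barrington's theorem [6], one can efficiently construct a sequence of permutations of five points, each selected by one variable, whose product is a fixed 5-cycle $\pi$ if $\chi(y)=1$ and the identity otherwise.

Encode the points in three bits and add an idle bit. Each instruction is then an even permutation of the strings on five bits, and hence a product of NOT, CNOT and Toffoli gates [7]. These gates and SWAP have exact circuits over $G$. We obtain a polynomial-size circuit on a line for

$$R=\sum_y|y\rangle\langle y|\otimes\pi^{\chi(y)},$$

with prefixes $R_0=I,R_1,\dots,R_s=R$.

Consider the two devices of depth $2s+1$ whose prefix sequences are

$$R_0,R_1,\dots,R_s,R_s,\dots,R_1,R_0\qquad\text{and}\qquad R_0,R_0,R_1,R_1,\dots,R_s,R_s.$$

Their blind channels are identical. Their complete runs apply $I$ and $R$, respectively. If $\chi$ is satisfiable, these two unitaries are at diamond distance $2$. The verifier's output distributions then differ by at least $1/3$ in total variation.

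We now use the hybrid argument of [8]. Purify the verifier and the blind runs, and suppose there are $J$ complete runs. With the first device, let $q_j$ be the probability that measuring the input of the $j$-th complete run yields a satisfying $y$. Since $R$ acts trivially on all other $y$,

$$\frac13\le2\sum_j\sqrt{q_j}\le2\sqrt{J\sum_jq_j}.$$

Given $\chi$, we can simulate the first device. Measuring the input of a random complete run then finds a satisfying assignment with probability at least $1/(36J^2)$. ∎

In particular, the layer sequence cannot be recovered efficiently under the same assumption. With timed interruptions, the method of [1] recovers both devices exactly.

## V. Discussions & Related Work

Interruptions help the verifier in two separate ways. Unlabelled intermediate states already remove the cryptographic barrier to learning on a given input ensemble. Their time labels are what make worst-case reconstruction tractable.

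Our result has several limits. The exponent in $K$ depends on the gate set and is large, and we report no experiments. The verifier needs a trusted quantum computer, as in [1], and also measures many outputs jointly. We do not know whether these joint measurements are necessary. For all-to-all coupling our bound is quasi-polynomial, and continuous gate sets are not covered.

To our knowledge, learning a circuit from an unlabelled mixture of its prefixes has not been studied before. The closest work is [1], from which we take the layered model and the idea of undoing the past to expose the next layer. Algorithms that use no interruptions, including recent ones [9], [10], require shallow or otherwise structured circuits. Theorem 1 allows arbitrary circuits of polynomial depth.

Lemma 1 is related to agnostic tomography of discrete product states [11], [12]. Those algorithms assume only fidelity $p$ and take time $n^{O(1+\log(1/p))}$. For stabilizer product states, [11] improves this to $n^2(1/p)^{O(\log(1/p))}$ at constant accuracy. Our first reweighting rule in Appendix A is their bootstrapping step applied to classical samples. Our second rule uses the stronger mixture promise to reach polynomial time. It does not improve their bounds under their promise.

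The other lemmas also adapt known ideas. Charts use the random purification of Tang, Wright and Zhandry [13], [14] and density matrix exponentiation [15], [16]. Flows are a version of the state-conversion program of Belovs and Yolcu [17], which descends from [18]. Lemma 4 is the catalytic construction of [17], [19], adapted to approximate solutions in unknown coordinates. Lemma 3 follows the determinant argument of optimal design [20]. The new step is to measure this program from unlabelled outputs, and to run a covering solution backwards to discover the next layer.

## VI. Appendix

### A. Proof of Lemma 1

*The measurement.* A *site* is a device qubit together with its reference qubit. For each gate $g$, the orthogonal complement of $\Omega_g$ is spanned by vectors that are products across sites. To see this for two sites, take a Schmidt form $\sum_is_i|ii\rangle$. Use the vectors $|ij\rangle$ with $i\ne j$, and the vectors $(\sum_i|i\rangle)\otimes(\sum_jc_j|j\rangle)$ with $\sum_js_jc_j=0$.

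Choose a finite spanning set of this kind for each gate. Fix a finite family of orthonormal bases of $\mathbb C^4$ containing all the normalized factors. We measure every site in an independent, uniformly random basis from this family. The resulting sample *refutes* a placement of $g$ if the product of the outcomes on its sites is orthogonal to $\Omega_g$.

A sample from $\Omega_U$ never refutes a placement of $U$. Conversely, if a placement of $g$ is never refuted, then the marginal on its sites is $\Omega_g$, so $U=g\otimes U'$. No two-qubit gate is a tensor product, so this placement belongs to $U$. The one- and two-site marginals of layers form a finite set depending only on $G$. Hence every placement outside $U$ is refuted with probability at least some constant $\mu>0$.

*Good samples.* Write $\omega=p\,ww^\dagger+\omega'$ with $\omega'\succeq0$. Call a sample *good* if it comes from the first term and refutes no placement of $U$. For every measurement operator $0\preceq E\preceq I$,

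$$\big|\,\|E^{1/2}w\|-\|E^{1/2}\Omega_U\|\,\big|\le\sqrt\mu/2.$$

So a sample is good with probability between $p/4$ and $9p/4$. It is good and refutes a given placement outside $U$ with probability at least $p\mu/4$.

Let $b=O(\Delta)$ bound the number of placements containing one qubit. Take $N=O(p^{-1}\log(n/\delta))$ samples. By Chernoff and union bounds, the following hold with probability at least $1-\delta$:

- The number of good samples lies between $pN/8$ and $3pN$.
- Every placement outside $U$ is refuted by at least $p\mu N/8$ good samples, which is at least a fraction $\kappa=\mu/24$ of them.

*The search.* We grow a tree whose level $i$ chooses a placement containing qubit $i$. Each node carries a distribution $\pi$ on the samples and a budget $\ell$. At the root, $\pi$ is uniform and $\ell=\ln(8/p)$.

At a node, let $f_a$ be the $\pi$-probability of refuting $a$, for each placement $a$ containing the next qubit. Let $a^*$ minimize it, and put $f=f_{a^*}$. The child for $a$ is defined by one of two rules.

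1. If $f\ge\kappa/8$ or $a=a^*$, condition $\pi$ on not refuting $a$, and add $\ln(1-f_a)$ to $\ell$.
2. Otherwise, multiply the weights of samples that refute $a^*$ by $\kappa/f$, renormalize, and add $\kappa\ln(ef/\kappa)$ to $\ell$.

A child is omitted if its budget would be negative or $-\infty$. We output the nodes at level $n$ whose choices form a layer.

*The layer $U$ survives.* Let $u$ be the uniform distribution on good samples. We claim that the relative entropy satisfies $\mathrm{KL}(u\|\pi)\le\ell$ along the path of $U$, which keeps $\ell\ge0$. This holds at the root.

Under rule 1, no good sample refutes $a$, so the relative entropy changes by exactly $\ln(1-f_a)$. Under rule 2, $a^*$ lies outside $U$, so $u$ refutes it with probability at least $\kappa$. In particular $f>0$, since the relative entropy is finite. The change is then at most

$$\ln(1-f+\kappa)-\kappa\ln(\kappa/f)\le\kappa\ln(ef/\kappa).$$

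*The tree is narrow.* Put $c=8\kappa^{-1}\ln(b/\kappa)$, and give each node the weight $e^{c\ell}$. If $f\ge\kappa/8$, the total weight of the children divided by that of the parent is at most $b(1-\kappa/8)^c\le1$. If $f<\kappa/8$, then $ef/\kappa\le1/2$, and the ratio is at most

$$(1-f)^c+b\,(ef/\kappa)^{c\kappa}\le1-f+f\cdot\frac{2eb}{\kappa}\,2^{-c\kappa}\le1.$$

Every node has weight at least $1$. Each level therefore has at most $(8/p)^c$ nodes, and $c=O(\log\Delta)$. ∎

### B. Proof of Lemma 2

We use two published results.

- *Density matrix exponentiation* ([15]; [16, Theorem 1 and Remarks 2, 3]). Controlled-$e^{-i\rho t}$ can be implemented efficiently to diamond error $\delta'$ from $O(t^2/\delta')$ copies of $\rho$.
- *Random purification* ([13]; [14, Theorem 1.1]). For $r\le D$, there is a channel that maps $N$ copies of any $D$-dimensional state of rank at most $r$ to $N$ copies of one uniformly random purification in $\mathbb C^D\otimes\mathbb C^r$. It can be implemented to diamond error $\delta'$ in time $\mathrm{poly}(N,\log D,\log(1/\delta'))$.

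*Reducing the rank.* Put $\theta=\tau\eta^2/8$, and let $\Pi$ project onto the eigenvalues of $\rho$ that are at least $2\theta$. Apply phase estimation of $e^{-i\rho}$ to a copy of $\rho$, with accuracy $\theta/4$ and failure probability $\delta'$. Keep the copy if the estimate exceeds $3\theta/2$, and otherwise replace it by $|0\cdots0\rangle$.

Eigenvectors with eigenvalue at most $\theta$ are kept with probability at most $\delta'$. Those with eigenvalue at least $2\theta$ are kept with probability at least $1/2$. The result is thus $O(\delta')$-close to a state $\tilde\rho\succeq\frac12\Pi\rho\Pi$ of rank at most $r=\min\{\lfloor1/\theta\rfloor+1,D\}$, where $D$ is the dimension of $\rho$.

Apply random purification to $N$ such copies. For $\delta'$ a small multiple of $\delta/N$, the result is $\delta/2$-close to $N$ copies of one random state

$$\psi=\sum_{a=1}^rF|a\rangle\otimes|a\rangle,\qquad FF^\dagger=\tilde\rho.$$

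We condition on $F$, noting that $\operatorname{Tr}F^\dagger F=1$. Compressing $\rho\succeq\tau v_kv_k^\dagger$ by $I-\Pi$ and by $\Pi$ gives

$$\|(I-\Pi)v_k\|^2\le2\theta/\tau=\eta^2/4,\qquad (\Pi v_k)(\Pi v_k)^\dagger\preceq B\,FF^\dagger.$$

The second relation means that $\Pi v_k=Fx_k'$ for some $x_k'$ with $\|x_k'\|^2\le B$. This proves (2) for $k\ge1$. The argument depends only on $FF^\dagger$, so we may still multiply $F$ by a phase.

*Estimating the matrices.* For any operator $V$,

$$\langle\psi|\,V\otimes|a\rangle\langle a'|\,|\psi\rangle=\langle a|F^\dagger VF|a'\rangle.$$

For $V\in\mathcal D$ we estimate these entries by Hadamard tests. For $V=v_0v_0^\dagger$ and $V=v_dv_d^\dagger$, we use a swap with a copy of the state in place of $V$. Put $\nu=\min\{\eta^4/(1024B),1/(2r)\}$. By Hoeffding's inequality, a polynomial $N$ gives all matrices to operator-norm error $\nu$, with probability at least $1-\delta/2$. We take Hermitian estimates of the Hermitian matrices, and add $\nu I$ to the estimate of $F^\dagger F$. This gives (3) and (4).

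*Locating the start.* Let $y=F^\dagger v_0$. The top eigenpair of our estimate of $yy^\dagger$ gives a vector $\hat y$ with $\|\hat y\hat y^\dagger-yy^\dagger\|\le2\nu$. After multiplying $F$ by a suitable phase,

$$\|\hat y-y\|^2\le\|\hat y\hat y^\dagger-yy^\dagger\|_1\le4\nu.$$

On the ball $\|x\|^2\le B$, the convex function $x^\dagger M_Ix-2\operatorname{Re}(\hat y^\dagger x)+1$ differs from $\|Fx-v_0\|^2$ by at most $2\nu B+4\sqrt{\nu B}\le\eta^2/4$. Let $x_0$ minimize it on this ball to within $\eta^2/4$. Comparison with $x_0'$ gives $\|Fx_0-v_0\|^2\le\eta^2$. ∎

### C. Proof of Lemma 3

Put $\hat F=M_I^{1/2}$, $\gamma=\lambda^4/(196B)$ and $h=2\sqrt{B/\gamma}=28B/\lambda^2$. Choose a flow whose output $P$ maximizes, to within $1$, the concave function

$$\mathcal L(P)=\ln\det(I+\hat FP\hat F/\gamma).$$

From $\ln(1+t)\le\sqrt t$, (4) and (5),

$$\mathcal L(P)\le\gamma^{-1/2}\|\hat FP^{1/2}\|_1\le\gamma^{-1/2}\sqrt{\operatorname{Tr}M_I\cdot\operatorname{Tr}P}\le h.$$

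Let $xx^\dagger$ be a flow output. Put $\sigma=\hat FP\hat F$, $u=\hat Fx$, $q=u^\dagger(\sigma+\gamma I)^{-1}u$ and $t=1/h$. By convexity, $(1-t)P+t\,xx^\dagger$ is also a flow output. The matrix determinant lemma, followed by concavity and $\mathcal L(0)=0$, gives

$$\mathcal L\big((1-t)P+t\,xx^\dagger\big)\ge\mathcal L\big((1-t)P\big)+\ln(1+tq)\ge\mathcal L(P)-1+\ln(1+tq).$$

The left side is at most $\mathcal L(P)+1$. Hence $q\le(e^2-1)h\le7h$.

Let $y=(\sigma+\gamma I)^{-1}u$ and $\beta_m=(\hat Fz_m)^\dagger y$. Then

$$\sum_m\beta_m\hat Fz_m=\sigma y=u-\gamma y,\qquad \|\beta\|^2+\gamma\|y\|^2=q.$$

Thus $\|\beta\|^2\le7h=196B/\lambda^2$. Since $F^\dagger F\preceq\hat F^2$, we also have

$$\Big\|Fx-\sum_m\beta_mFz_m\Big\|^2\le\gamma^2\|y\|^2\le7\gamma h=\lambda^2.\qquad∎$$

### D. Proof of Lemma 4

*One step.* Decompose $Z_U=\sum_{j=1}^{2r}\binom{x_{Uj}}{y_{Uj}}\binom{x_{Uj}}{y_{Uj}}^\dagger$. Take an ancilla with *public* basis states $|1\rangle,\dots,|r\rangle$ and *private* basis states $|U,j\rangle$. Consider the known vectors

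$$\alpha=x_0\otimes|1\rangle+\sum_{U,j}y_{Uj}\otimes|U,j\rangle,\qquad \alpha'=\sum_mz_m\otimes|m\rangle+\sum_{U,j}x_{Uj}\otimes|U,j\rangle.$$

Their reduced matrices on the first factor are $x_0x_0^\dagger+\sum_UY_U$ and $P+\sum_UX_U$, which are equal. A singular value decomposition therefore yields an ancilla unitary $Q$ with $(I\otimes Q)\alpha=\alpha'$. Since $Q$ acts only on the ancilla, it also maps $(F\otimes I)\alpha$ to $(F\otimes I)\alpha'$. This is why the verifier never needs to know $F$.

Let $V$ be the unitary that applies $U$ to the device qubits when the ancilla is $|U,j\rangle$, does nothing to them when it is public, and then applies $Q$. Put

$$\iota=v_0\otimes|1\rangle,\qquad \zeta=\sum_mFz_m\otimes|m\rangle,\qquad u=\sum_{U,j}Fx_{Uj}\otimes|U,j\rangle.$$

By (2), (5) and (6),

$$\|V(\iota+u)-(\zeta+u)\|^2=\|v_0-Fx_0\|^2+\sum_{U,j}\|UFx_{Uj}-Fy_{Uj}\|^2\le\eta^2+12d\eta^2\le16d\eta^2.$$

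Also $\|u\|^2\le\sum_U\operatorname{Tr}X_U\le2dB$.

*Removing the catalyst $u$.* Replace the public space by a direct sum of $L=\lceil\sqrt B/\eta\rceil$ copies, indicated by superscripts. Let $V_t$ act as $V$ on copy $t$ together with the private space, and as the identity on the other copies. Define

$$s_t=\frac1{\sqrt L}\Big(\sum_{t'\le t}\zeta^{(t')}+\sum_{t'>t}\iota^{(t')}+u\Big).$$

Then $\|V_ts_{t-1}-s_t\|\le4\eta\sqrt{d/L}$, and so $\|V_L\cdots V_1s_0-s_L\|\le4\eta\sqrt{dL}$.

Let $E$ be an ancilla unitary with $E|m\rangle^{(1)}=L^{-1/2}\sum_t|m\rangle^{(t)}$, and set $W=E^\dagger V_L\cdots V_1E$. We have $s_0=E\iota^{(1)}+u/\sqrt L$ and $s_L=E\zeta^{(1)}+u/\sqrt L$. Hence

$$\|W\iota^{(1)}-\zeta^{(1)}\|\le4\eta\sqrt{dL}+2\sqrt{2dB/L}\le6\sqrt2\,B^{1/4}\sqrt{d\eta}\le\xi.$$

The ancilla has dimension $Lr+2r|\mathcal D|$. The circuit consists of $L|\mathcal D|$ controlled layers and $L+2$ ancilla unitaries, which gives the stated size. ∎
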